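# A Short Proof of the SLLN for Stochastic Programs

Claude

*Autonomous unpublished manuscript*

A short proof is given of the strong law of large numbers of Artstein and Wets. The law concerns a jointly measurable cost on a complete separable metric space, lower semicontinuous in the decision and locally bounded below by an integrable function. It asserts that the averages of the cost over an i.i.d. sample almost surely epi-converge to its expectation. Both halves of epi-convergence are read off one estimate for infima over open sets. The measurability of the infima is proved directly, so that only the scalar strong law and elementary measure theory are taken for granted.

## 1. Introduction

Let $X$ be a space of decisions, let $(\Xi,\Sigma,P)$ be a probability space, and let $f(x,\xi)$ be the cost of the decision $x$ under the outcome $\xi$. The stochastic program

$$\underset{x\in X}{\text{minimize}}\ \ (Ef)(x)=\int_\Xi f(x,\xi)\,P(d\xi) \tag{$*$}$$

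is commonly replaced by its sampled version

$$\underset{x\in X}{\text{minimize}}\ \ F_n(x)=\frac1n\sum_{j=1}^n f(x,\xi_j), \tag{$**$}$$

where $\xi_1,\xi_2,\ldots$ are independent with distribution $P$. The basic justification is Theorem 2.3 of Artstein and Wets [1]. It says that $F_n$ almost surely epi-converges to $Ef$, provided that $X$ is a complete separable metric space and that $f$ is jointly measurable, lower semicontinuous in $x$, and locally minorized by an integrable function.

Our purpose is to prove this theorem, under its original hypotheses, with as little apparatus as possible. The proof rests on the inequalities

$$E\Big(\inf_{y\in U}f(y,\cdot)\Big)\le\liminf_{n\to\infty}\,\inf_U F_n\le\limsup_{n\to\infty}\,\inf_U F_n\le\inf_U Ef .$$

For a fixed small open set $U$ they hold almost surely by the scalar strong law. When $U$ shrinks to a point $x$, the two ends meet at $(Ef)(x)$.

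The left-hand inequality is the classical device of Wald [16], and it has been applied to this theorem before. The shortest earlier proof in full generality that we know of, that of Royset and Wets [13], uses it. What we simplify is the rest: the construction of recovery sequences, and the measurability of the infima, which is usually imported from the theory of normal integrands.

Section 2 contains the theorem, a comparison with the earlier proofs, and the main argument. The measurability lemma is proved in Section 3, which completes the proof. Section 4 is a supplement. It shows that the completeness of $X$, used only in that lemma, cannot be omitted.

## 2. The Strong Law

We first list the hypotheses and the definition of epi-convergence. After a discussion of earlier work we state and prove the theorem.

Throughout Sections 2 and 3, $(X,d)$ is a complete separable metric space and $(\Xi,\Sigma,P)$ is a complete probability space. Measurability on $X\times\Xi$ refers to the product of the Borel field of $X$ with $\Sigma$. The conditions on the cost are those of [1].

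**Assumption 2.1.** The cost $f\colon X\times\Xi\to(-\infty,\infty]$ is measurable, and $f(\cdot,\xi)$ is lower semicontinuous for every $\xi$.

**Assumption 2.2.** Every point of $X$ has an open neighborhood $N$ for which there is an integrable function $\alpha$ such that, for almost every $\xi$,

$$f(x,\xi)\ge\alpha(\xi)\quad\text{for all }x\in N. \tag{2.1}$$

In particular $Ef$ is well defined, with values in $(-\infty,\infty]$. Epi-convergence of $F_n$ to $Ef$ means that at every $x\in X$,

(I) $\liminf F_n(x_n)\ge (Ef)(x)$ for all sequences $x_n\to x$;

(II) $F_n(y_n)\to (Ef)(x)$ for some sequence $y_n\to x$, called a recovery sequence.

Laws of this kind originate with King and Wets [10] and Attouch and Wets [4]. The proofs of Artstein and Wets [1] and Hess [8] approximate $f$ from below by Lipschitz integrands, as does the ergodic version of Choirat, Hess and Seri [6]. Korf and Wets [11] encode $f$ by a countable family of scalar infima. Wald's device is applied directly by Shapiro, Dentcheva and Ruszczyński [14, Chapter 7] in euclidean space, and by Royset and Wets [13, Section 7] in the present setting.

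The last proof is the closest to ours, and our verification of (I) is essentially the same. For (II), that proof selects a countable dense subset of the epigraph of $Ef$ and passes to a set limit of the sampled epigraphs. It obtains the measurability of the infima by citation. Here (II) comes from an upper bound on the same quantities $\inf_U F_n$ that give (I). We need no Lipschitz approximation, set convergence, measurable selection or diagonal extraction, and we do not need to know that $Ef$ is lower semicontinuous. That epi-limits can be described by infima over neighborhoods is standard, see Attouch [3]; we work from (I) and (II) and do not invoke this fact.

The scalar strong law is used in the following form. If $h\colon\Xi\to[-\infty,\infty]$ is measurable and is bounded below almost everywhere by an integrable function, then

$$\frac1n\sum_{j=1}^n h(\xi_j)\to Eh\in(-\infty,\infty]\quad\text{almost surely.} \tag{2.2}$$

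For $Eh<\infty$ this is Kolmogorov's theorem, see Ash [2, Chapter 7]. For $Eh=\infty$, apply that theorem to $\min(h,m)$, $m=1,2,\ldots$.

We also use the measurable projection theorem, a proof of which is given in Section 3.

**Lemma 2.3.** *The projection on $\Xi$ of a measurable subset of $X\times\Xi$ belongs to $\Sigma$.*

**Theorem 2.4** (Artstein and Wets). *Let Assumptions 2.1 and 2.2 hold, and let $\xi_1,\xi_2,\ldots$ be independent with distribution $P$. Then, with probability one, $F_n$ epi-converges to $Ef$.*

**Proof.** Take a countable base of nonempty open sets in $X$, and keep those members that lie in some neighborhood $N$ of Assumption 2.2. They still form a base, denoted $\mathcal U$. For $U\in\mathcal U$ put

$$g_U(\xi)=\inf_{y\in U}f(y,\xi).$$

The set $\{g_U<c\}$ is the projection of $\{f<c\}\cap(U\times\Xi)$, so $g_U$ is measurable by Lemma 2.3. By (2.1) it has an integrable minorant.

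Almost surely, for all $n$ and all $y\in U$,

$$\frac1n\sum_{j=1}^n g_U(\xi_j)\le\inf_U F_n\le\frac1n\sum_{j=1}^n f(y,\xi_j).$$

Apply (2.2) to both sides, letting $y$ run through a minimizing sequence for $Ef$ on $U$. As $\mathcal U$ is countable, we get with probability one

$$Eg_U\le\liminf_{n\to\infty}\,\inf_U F_n\le\limsup_{n\to\infty}\,\inf_U F_n\le\inf_U Ef\qquad\text{for all }U\in\mathcal U. \tag{2.3}$$

Fix a sample that satisfies (2.3), and any $x\in X$.

To prove (I), choose $U_1\supset U_2\supset\cdots$ in $\mathcal U$, containing $x$ and with diameters tending to $0$. Lower semicontinuity gives $g_{U_k}\uparrow f(x,\cdot)$. A sequence $x_n\to x$ eventually stays in each $U_k$. Hence, by (2.3) and monotone convergence,

$$\liminf_{n\to\infty}F_n(x_n)\ge\sup_k Eg_{U_k}=(Ef)(x).$$

To prove (II) we may assume $(Ef)(x)<\infty$, since otherwise (I) allows $y_n=x$. Put

$$\rho_n(y)=\max\{d(y,x),\ F_n(y)-(Ef)(x)\}.$$

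Since $\inf_{U_k}Ef\le(Ef)(x)$, the last inequality in (2.3) gives $\limsup_n\inf_X\rho_n\le\operatorname{diam}U_k$ for every $k$. So if $y_n$ is chosen with $\rho_n(y_n)\le\inf_X\rho_n+1/n$, then $\rho_n(y_n)\to0$. This says that $y_n\to x$ and $\limsup F_n(y_n)\le(Ef)(x)$, and (I) supplies the opposite inequality. □

## 3. Measurability of Projections

We prove Lemma 2.3 in two steps. Membership in a measurable set is first expressed as the solvability of an equation that is continuous in the unknown. The equation is then solved by successive localization.

Both steps adapt classical ideas: the proof that Borel sets are analytic by means of sums and products of auxiliary spaces, and the argument with measurable hulls due to Szpilrajn-Marczewski; see Kechris [9, Sections 14 and 29]. Other elementary treatments are those of Bass [5], by compact approximation, and Theodorakopoulos [15], by Souslin schemes. Working with equations spares us both the compact approximation and the indexing of schemes.

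Recall that a Polish space is a separable, completely metrizable space, and that countable products and countable disjoint unions of Polish spaces are Polish.

**Proof of Lemma 2.3.** Call a set $A\subset X\times\Xi$ *representable* if

$$A=\{(x,\xi)\colon\ u(x,z,\xi)=0\text{ for some }z\in Z\}, \tag{3.1}$$

where $Z$ is a nonempty Polish space and $u\colon X\times Z\times\Xi\to[0,1]$ is continuous in $(x,z)$ and measurable in $\xi$.

*Step 1. Measurable sets are representable.* Let $A_1,A_2,\ldots$ be represented by the pairs $(Z_i,u_i)$. Their union is represented on the disjoint union of the $Z_i$, by taking $u=u_i$ when $z\in Z_i$. Their intersection is represented on the product of the $Z_i$, by taking

$$u(x,z,\xi)=\sum_{i=1}^\infty 2^{-i}u_i(x,z_i,\xi).$$

For $B\in\Sigma$, the set $X\times B$ is represented by the function equal to $0$ for $\xi\in B$ and to $1$ otherwise. For $C\subset X$ closed and nonempty, $C\times\Xi$ is represented by $\min(1,d(x,C))$, and its complement is empty or a countable union of such sets. Thus the representable sets with representable complement form a $\sigma$-field containing the generators of the product $\sigma$-field.

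*Step 2. The projection of (3.1) belongs to $\Sigma$.* Give $W=X\times Z$ a complete metric, and let $\mathcal V$ be a countable base of nonempty open sets with $W\in\mathcal V$. For $V\in\mathcal V$ define

$$S_V=\{\xi\colon\ u(w,\xi)=0\text{ for some }w\in V\},\qquad M_V=\Big\{\xi\colon\ \inf_{w\in V}u(w,\xi)=0\Big\}.$$

The projection in question is $S_W$. We have $S_V\subset M_V$, and $M_V\in\Sigma$ because the infimum may be taken over a countable dense subset of $V$.

Among the measurable sets between $S_V$ and $M_V$ choose one, $H_V$, of least probability; the intersection of a minimizing sequence will do. By minimality, a measurable set that contains $S_V$ contains almost all of $H_V$. Every $V$ is a union of members of $\mathcal V$ of diameter at most $1/k$, so each of the countably many sets

$$H_V\setminus\bigcup\{H_{V'}\colon\ V'\in\mathcal V,\ V'\subset V,\ \operatorname{diam}V'\le1/k\},\qquad V\in\mathcal V,\ \ k=1,2,\ldots,$$

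is null. Let $D$ be their union.

Given $\xi\in H_W\setminus D$, we can successively choose $W\supset V_1\supset V_2\supset\cdots$ in $\mathcal V$ with $\operatorname{diam}V_k\le1/k$ and $\xi\in H_{V_k}\subset M_{V_k}$. Pick $w_k\in V_k$ with $u(w_k,\xi)<1/k$. The sequence $w_k$ is Cauchy, and its limit is a zero of $u(\cdot,\xi)$ by continuity. Therefore

$$H_W\setminus D\subset S_W\subset H_W,$$

and $S_W\in\Sigma$ because $\Sigma$ is complete. □

## 4. The Role of the Assumptions

We close by recording where independence and completeness were used. Nothing in this section is needed for Theorem 2.4.

**Remark 4.1.** Independence enters only through (2.2). The proof therefore applies unchanged to $P$-distributed samples that are pairwise independent, by Etemadi's strong law [7], or stationary and ergodic, by Birkhoff's theorem. Such extensions are known, see [6], [8] and [11]. If $\Sigma$ is not complete it can be replaced by its completion, which changes neither $F_n$ nor $Ef$.

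The completeness of $X$ was used once, for the convergence of $w_k$ in Section 3. One might hope to avoid that section altogether, for instance by using inner integrals in (2.3). The next example shows that no argument valid in every separable metric space can succeed. It does not conflict with the known extension of the theorem to Suslin metric spaces, see [8].

**Example 4.2.** Let $\Xi=[0,1]$, with $P$ the Lebesgue measure. By a theorem of Lusin and Sierpiński [12], there are pairwise disjoint sets $A_1,A_2,\ldots\subset[0,1]$, each of outer measure one. In the separable space $c_0$ of null sequences with the sup norm, let $X_k$ consist of the points

$$x=k^{-1}(1,a_1,\ldots,a_m,0,0,\ldots),\qquad m=2^{k-1},\quad a_1,\ldots,a_m\in A_k, \tag{4.1}$$

and let $X=\{0\}\cup\bigcup_kX_k$. The points of $X_k$ have norm $1/k$, so $X_k$ is closed in $X$. Put $f(x,\xi)=-1$ if $x$ has the form (4.1) and $\xi$ is one of $a_1,\ldots,a_m$. Put $f(x,\xi)=0$ otherwise.

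The set $\{f=-1\}$ meets each $X_k\times\Xi$ in a closed set, so $f$ is measurable. For fixed $\xi$, the set $\{x\colon f(x,\xi)=-1\}$ is a closed subset of a single $X_k$, so $f(\cdot,\xi)$ is lower semicontinuous. Thus Assumptions 2.1 and 2.2 hold, and $Ef=0$ identically.

Let $T$ be the set of samples such that $\xi_j\in A_k$ whenever $2^{k-1}\le j<2^k$. For a sample in $T$, let $x^k\in X_k$ be the point that lists these $2^{k-1}$ observations. Then $x^k\to0$, whereas

$$F_{2^k-1}(x^k)\le-\tfrac12\quad\text{for all }k.$$

Hence (I) fails at $x=0$ for every sample in $T$.

Finally, since $A_k$ has outer measure one, the rule $B\cap A_k\mapsto P(B)$, $B\in\Sigma$, defines a probability on $A_k$. The set $T$ is a product of sets $A_k$ and carries the corresponding product probability. The inclusion $T\subset\Xi^{\mathbb N}$ maps it to $P^{\mathbb N}$, as one checks on cylinders. Every measurable set containing $T$ therefore has probability one, and epi-convergence fails with outer probability one.

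## References

[1] Z. Artstein, R.J-B Wets: Consistency of minimizers and the SLLN for stochastic programs. J. Convex Analysis 2 (1995), 1–17.

[2] R.B. Ash: Real Analysis and Probability. Academic Press, New York, 1972.

[3] H. Attouch: Variational Convergence for Functions and Operators. Pitman, London, 1984.

[4] H. Attouch, R.J-B Wets: Epigraphical processes: laws of large numbers for random lsc functions. Séminaire d'Analyse Convexe, Montpellier (1990), 13.1–13.29.

[5] R.F. Bass: The measurability of hitting times. Electron. Commun. Probab. 15 (2010), 99–105; corrected version, arXiv:1001.3619.

[6] C. Choirat, C. Hess, R. Seri: A functional version of the Birkhoff ergodic theorem for a normal integrand: a variational approach. Ann. Probab. 31 (2003), 63–92.

[7] N. Etemadi: An elementary proof of the strong law of large numbers. Z. Wahrsch. Verw. Gebiete 55 (1981), 119–122.

[8] C. Hess: Epi-convergence of sequences of normal integrands and strong consistency of the maximum likelihood estimator. Ann. Statist. 24 (1996), 1298–1315.

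[9] A.S. Kechris: Classical Descriptive Set Theory. Springer-Verlag, New York, 1995.

[10] A.J. King, R.J-B Wets: Epi-consistency of convex stochastic programs. Stochastics and Stochastics Reports 34 (1991), 83–92.

[11] L.A. Korf, R.J-B Wets: Random lsc functions: an ergodic theorem. Math. Oper. Res. 26 (2001), 421–445.

[12] N. Lusin, W. Sierpiński: Sur une décomposition d'un intervalle en une infinité non dénombrable d'ensembles non mesurables. C. R. Acad. Sci. Paris 165 (1917), 422–424.

[13] J.O. Royset, R.J-B Wets: Variational analysis of constrained M-estimators. Ann. Statist. 48 (2020), 2759–2790. Our description follows the preprint of June 2018, arXiv:1702.08109.

[14] A. Shapiro, D. Dentcheva, A. Ruszczyński: Lectures on Stochastic Programming: Modeling and Theory. SIAM, Philadelphia, 2009.

[15] S. Theodorakopoulos: New proofs to measurable, predictable and optional section theorems. Preprint, arXiv:2310.13086.

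[16] A. Wald: Note on the consistency of the maximum likelihood estimate. Ann. Math. Statist. 20 (1949), 595–601.
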